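# Hiding a Linear System with Feedback: Optimal Identification from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a controller can hide a fully observed linear system from *every* estimator, even when the input matrix and the Gaussian noise law are known. In dimension three and higher it can: under the delayed feedback $u_t=x_{t-1}$, no estimator is consistent for all systems. We then determine the minimax error over controllers of bounded gain, up to constant factors. With $T$ samples, states bounded by $e^H$ and exploration noise of size $\sigma\le1$, the error is $1/\sqrt T$ in dimensions one and two, and
$$\frac1{\sqrt T}+\min\Big\{1,\ \frac HT,\ \frac1{\sigma\sqrt T}\Big\}$$
in every higher dimension. Explicit estimators attain these rates, whereas least squares can have error $\sqrt{H/T}$.

## 1 Introduction

Data from a controlled system are usually collected in closed loop. While the system is still unknown, the feedback need not stabilize it, and the states may grow quickly. Process noise nevertheless excites every direction at every step. One would therefore expect the dynamics to be learnable whatever the controller does.

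Treven et al. (2020) explore with data-dependent gains, some of which destabilize the system on purpose. This leads them to ask whether least squares has error $\mathcal O(1/\sqrt T)$ under arbitrary actions when the input matrix is known. In dimension $d=1$ it does (Rantzer, 2018). For $d\ge2$ they give a controller that makes least squares inconsistent, and their Theorem 3 recovers error $\mathcal O(\log T/\sqrt T)$ if both states and gains stay bounded. Their counterexample defeats one estimator. We ask whether feedback can defeat all estimators, and how much state growth this takes.

**Contributions** We show that the controller $u_t=x_{t-1}$ rules out consistent estimation for $d\ge3$ (Theorem 1). It is linear, time-invariant, independent of the system and known to the learner. For $d=2$, in contrast, one estimator has error $\mathcal O(1/\sqrt T)$ under every controller of bounded gain, with no bound on the states. In general dimension, we improve the least squares rate $\sqrt{H/T}$ to $1/\sqrt T+H/T$, and we prove matching lower bounds that also account for exploration noise (Theorem 2). In particular, the states may grow to $e^{\mathcal O(\sqrt T)}$ at no cost in rate. For $d\ge3$ without exploration noise, this threshold is sharp.

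### 1.1 Related Work

**Least Squares with Growing States** The standard guarantees for adaptive regressors are those of Lai and Wei (1982) and Abbasi-Yadkori et al. (2011). They give error $\sqrt{H/T}$ when the states are bounded by $e^H$ and the smallest eigenvalue of the Gram matrix is of order $T$. Sarkar and Rakhlin (2019) obtain better bounds for regular time-invariant systems. For irregular ones, least squares is inconsistent (Nielsen, 2008). Phillips and Magdalinos (2013) give a consistent instrumental variable estimator for common explosive roots. These failures concern least squares alone.

**Adaptive Regression** Deshpande et al. (2018) and Khamaru et al. (2021) debias least squares on adaptive data, and the latter also prove minimax lower bounds. Those lower bounds are free to choose the regressors. Here the noise of each regression enters the next regressor, which our estimators exploit and our lower bounds must overcome.

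**Instruments and Debiasing** Injected noise is a classical instrument. Al-Tawaha et al. (2026) give finite-time bounds for it, assuming a stable closed loop. Making the bias a product of two prediction errors is the idea behind double machine learning (Chernozhukov et al., 2018); see Simchowitz et al. (2019) for semiparametric methods in system identification. Our planar estimator uses Gaussian integration by parts in the manner of Stein (1981).

## 2 Problem Statement and Background

The system is
$$x_{t+1}=Ax_t+u_t+w_{t+1},\qquad u_t=v_t+\eta_t,\qquad x_0=0. \tag{1}$$
The process noise $w_t\sim\mathcal N(0,I_d)$ and the exploration noise $\eta_t\sim\mathcal N(0,\sigma^2I_d)$ are independent i.i.d. sequences, with $\sigma\in[0,1]$ known. The unknown matrix lies in $\Theta=\{A:\|A\|_F\le\vartheta\}$, where $\vartheta>0$.

Let $\mathcal F_t$ be generated by $w_1,\dots,w_t$, by $\eta_0,\dots,\eta_{t-1}$ and by an independent random seed. A *controller* is any sequence of $\mathcal F_t$-measurable vectors $v_t$. It may depend on $A$. It has *gain at most $\kappa$* if $\|v_t\|\le\kappa\|x_t\|$, that is, if $v_t=K_tx_t$ with data-dependent $\|K_t\|\le\kappa$.

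The learner observes $x_0,\dots,x_T$ and $(v_t,\eta_t)_{t<T}$. It therefore also knows
$$y_{t+1}=x_{t+1}-u_t=Ax_t+w_{t+1},\qquad s_{t+1}=x_{t+1}-\eta_t.$$
We measure state growth by the event $\mathcal E_H=\{\max_{t\le T}\|x_t\|\le e^H\}$, where always $H\ge\log T$. The minimax error is
$$\mathcal R(T,H,\sigma)=\inf_{\widehat A}\ \sup_{A\in\Theta,\ \text{gain}\le\kappa}\ \mathbb E\big[\|\widehat A-A\|_F\,\mathbf 1_{\mathcal E_H}\big].$$

Throughout, $T\ge T_0$. The positive constants $c,C,T_0$ depend only on $d$ and $\vartheta$, and on $\kappa$ or $h$ where these appear.

### 2.1 Background on recursive least squares

Let $(\mathcal G_k)$ be a filtration and let $o_k=A\phi_k+\varepsilon_k$. Here $\phi_k$ is $\mathcal G_{k-1}$-measurable, and $\varepsilon_k\sim\mathcal N(0,I)$ is $\mathcal G_k$-measurable and independent of $\mathcal G_{k-1}$. Starting from $A_1=0$ and $V_1=I$, set
$$V_{k+1}=V_k+\phi_k\phi_k^\top,\qquad A_{k+1}=\Pi_{k+1}\big(A_k+(o_k-A_k\phi_k)\phi_k^\top V_{k+1}^{-1}\big), \tag{2}$$
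where $\Pi_{k+1}$ projects onto $\Theta$ in the norm $X\mapsto\|XV_{k+1}^{1/2}\|_F$. Write
$$\ell_k=\phi_k^\top V_k^{-1}\phi_k,\qquad \Phi_k=\|(A-A_k)V_k^{1/2}\|_F^2,\qquad \chi_k=\mathbf 1\{\|\phi_j\|\le e^H\text{ for all }j<k\}.$$
The next lemma is the usual potential argument (Lai and Wei, 1982; Hazan et al., 2007).

**Lemma 1.** *For $n\le T$ we have $\sum_{k\le n}\chi_{k+1}\log(1+\ell_k)\le4dH$ and*
$$\mathbb E\Big[\chi_{n+1}\Phi_{n+1}+\sum_{k\le n}\chi_k\frac{\|(A-A_k)\phi_k\|^2+\ell_k}{1+\ell_k}\Big]\le CH.$$
*The same holds if the projection in (2) is omitted.*

## 3 Identifying the System under Arbitrary Feedback

We present three estimators, none of which needs to know the controller. They are analyzed in Appendix A, and least squares in Appendix C.

### 3.1 Correlating consecutive residuals

Let $n=\lfloor T/2\rfloor$. Run (2) once on the pairs $(\phi_k,o_k)=(x_{2k-2},y_{2k-1})$, giving $A_k$. Run it again on $(x_{2k-1},y_{2k})$, giving $A_k',V_k',\ell_k'$. Both $A_k$ and $A_k'$ are $\mathcal F_{2k-2}$-measurable. Define
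$$r_k=y_{2k-1}-A_kx_{2k-2},\qquad r_k'=y_{2k}-A_k'x_{2k-1},$$
$$\widehat A^{\rm res}=\frac1n\sum_{k=1}^n\Big(A_k'+e\,\sin(r_k')\sin(r_k)^\top\Big), \tag{3}$$
where $e$ is Euler's number and the sine acts coordinatewise.

The noise $w_{2k-1}$ appears in $r_k$, and reappears in $r_k'$ multiplied by $A-A_k'$. The correlation of the two residuals therefore measures the error of $A_k'$. The sines keep every term bounded.

**Proposition 1.** *For every controller, of bounded gain or not,*
$$\mathbb E\big[\|\widehat A^{\rm res}-A\|_F\mathbf 1_{\mathcal E_H}\big]\le C\Big(\frac1{\sqrt T}+\frac HT\Big).$$

The estimator does not use $H$. No sharper analysis can give this bound for the regularized least squares estimator $\widehat A^{\rm LS}=\sum_{t<T}y_{t+1}x_t^\top(I+\sum_{t<T}x_tx_t^\top)^{-1}$.

**Proposition 2.** *Let $d\ge2$, $H\le T$ and $A=0$. There is a linear time-invariant dynamic controller under which, with probability at least $1/2$, the event $\mathcal E_H$ holds and $\|\widehat A^{\rm LS}-A\|\ge c\sqrt{H/T}$.*

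For this controller and $H=\sqrt T$, least squares has error at least of order $T^{-1/4}$, while (3) has error $\mathcal O(T^{-1/2})$.

### 3.2 Using the exploration noise

If $\sigma>0$, the bias can be removed entirely. Fix $L>0$ and let $J_k=\mathbf 1\{s_{2k-1}^\top (V_k')^{-1}s_{2k-1}\le L\}$. Let $\widehat A^{\rm exp}$ be the Frobenius projection onto $\Theta$ of
$$\frac1{\sum_kJ_k}\sum_{k=1}^nJ_k\big(A_k'+\sigma^{-2}r_k'\eta_{2k-2}^\top\big), \tag{4}$$
or $0$ if all $J_k$ vanish.

**Proposition 3.** *For each $h\ge1$ there is $L=L(d,h)$ such that, for every controller,*
$$\mathbb E\big[\|\widehat A^{\rm exp}-A\|_F\mathbf 1_{\mathcal E_{hT}}\big]\le\frac C{\sigma\sqrt T}.$$

### 3.3 Planar systems

Let $d=2$, and consider the times $2\le t<T$ with $\|x_{t-1}\|\ge1$. Put $a_t=x_{t-1}/\|x_{t-1}\|$, let $b_t$ be its rotation by a right angle, and write $x_t=\lambda_tx_{t-1}+\mu_tb_t$. With $g=\tanh$ and sums over these times, define
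$$\Gamma=\sum_t\Big(\|x_{t-1}\|a_ta_t^\top+\mu_tg(\mu_t)b_tb_t^\top\Big),$$
$$\Psi=\sum_t\Big(y_ta_t^\top+\Big[g(\mu_t)(y_{t+1}-\lambda_ty_t)+\frac{g(\mu_t)}{\|x_{t-1}\|}a_t+\lambda_tg'(\mu_t)b_t\Big]b_t^\top\Big).$$
Let $\widehat A^{\rm pl}$ be the Frobenius projection of $\Psi\Gamma^{-1}$ onto $\Theta$, or $0$ if $\Gamma$ is singular. For $d=1$, keep only the first term of each summand.

**Proposition 4.** *For $d\le2$ and every controller of gain at most $\kappa$, we have $\mathbb E\|\widehat A^{\rm pl}-A\|_F\le C/\sqrt T$.*

This covers the planar counterexample of Treven et al. (2020). The proof uses that two consecutive states span the state space, which fails for $d\ge3$.

## 4 A Controller that Hides the System

Let $\nu$ be uniform on the unit sphere of $\mathbb R^3$, and let $U=I-2\nu\nu^\top$ be the associated reflection. For $\delta>0$ and $N\ge2$, consider
$$z_{j+1}=\pm\delta Uz_j+z_{j-1}+\varepsilon_{j+1},\qquad1\le j<N. \tag{5}$$
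Here $\nu$, $z_0\sim\mathcal N(0,\tau_0^2I)$, $z_1\sim\mathcal N(0,\tau_1^2I)$ and the $\varepsilon_j\sim\mathcal N(0,I)$ are independent, with $\tau_0\ge0$ and $\tau_1>0$. Let $\mathbb Q_\pm$ be the law of $(z_0,\dots,z_N)$, averaged over $\nu$, and let $\theta$ be the angle between $z_{N-1}$ and $z_N$.

The log-likelihood of (5) telescopes, so only the first two and the last two states carry information about the matrix. These four states cannot determine the sign.

**Lemma 2.** *We have*
$$\frac{d\mathbb Q_-}{d\mathbb Q_+}\ge\frac{\sin^2\theta}8\,e^{-2\delta\|z_0\|\|z_1\|},\qquad\mathbb E_{\mathbb Q_+}\sin^2\theta\ge\frac4{105}.$$

The proof is in Appendix B.

**Theorem 1.** *Let $d\ge3$ and $\sigma=0$, and play $u_0=0$ and $u_t=x_{t-1}$. Fix $\delta>0$ and draw $A=\operatorname{diag}(\pm\delta U,0)$ with a fair sign. For every $T\ge2$ and every estimator,*
$$\mathbb P\big(\|\widehat A-A\|\ge\delta\big)\ge\frac1{420}.$$
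*Consequently, no estimator is consistent for all $A$ in any neighborhood of $0$.*

*Proof.* Coordinates beyond the third are independent of everything else, so take $d=3$. The states follow (5) with $z_0=0$ and $z_1=w_1$. Lemma 2 gives $\int\min(d\mathbb Q_+,d\mathbb Q_-)\ge1/210$.

Any two reflections of $\mathbb R^3$ fix a common unit vector, so the families $\{\delta U\}$ and $\{-\delta U\}$ are at distance $2\delta$. Every estimate is thus at distance at least $\delta$ from one entire family, which proves the bound. A consistent estimator would contradict it by dominated convergence. ∎

No two fixed systems are confused here. Let $\Delta=A-A'$. Under a common controller, the Hellinger affinity of the two trajectory laws is
$$\mathbb E_{(A+A')/2}\exp\Big(-\tfrac18\sum_{t<T}\|\Delta x_t\|^2\Big)\le\big(1+\|\Delta\|^2/4\big)^{-(T-1)/2},$$
by integrating out $w_{T-1},\dots,w_1$ in turn. Every pair is distinguished exponentially fast, yet the family admits no consistent estimator.

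In (5) the states grow roughly like $e^{\delta t/2}$, which suggests that growth $e^H$ can hide a matrix of size $H/T$. Appendix B proves this with bounded gain and exploration noise.

**Proposition 5.** *We always have $\mathcal R\ge c/\sqrt T$. There is an absolute constant $\kappa_0$ such that, for $d\ge3$ and $\kappa\ge\kappa_0$,*
$$\mathcal R(T,H,\sigma)\ge c\min\Big\{1,\frac HT,\frac1{\sigma\sqrt T}\Big\}.$$
*Both bounds use controllers that do not depend on $A$ and are known to the learner.*

**Main Result** The upper and lower bounds match.

**Theorem 2.** *Let $\kappa\ge\kappa_0$. Uniformly over $T\ge T_0$, $H\in[\log T,\infty]$ and $\sigma\in[0,1]$, with $1/0=\infty$,*
$$\mathcal R(T,H,\sigma)\asymp\begin{cases}\dfrac1{\sqrt T},&d\le2,\\[3mm] \dfrac1{\sqrt T}+\min\Big\{1,\dfrac HT,\dfrac1{\sigma\sqrt T}\Big\},&d\ge3.\end{cases}$$

*Proof.* Proposition 5 gives the lower bounds, and Proposition 4 the upper bound for $d\le2$. For $d\ge3$, bounded gain implies $\mathbb E\|x_{t+1}\|\le(\vartheta+\kappa)\mathbb E\|x_t\|+\sqrt{2d}$. By Markov's inequality, $\mathbb P(\mathcal E_{hT}^c)\le e^{-T}$ for some $h=h(d,\vartheta,\kappa)$. Since $\widehat A^{\rm exp}\in\Theta$, Proposition 3 then holds without the indicator. Now use whichever of $0$, $\widehat A^{\rm res}$ and $\widehat A^{\rm exp}$ has the smallest bound. ∎

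## 5 Conclusions

Under feedback of bounded gain, the failure of least squares in the plane is repaired by changing the estimator. From dimension three on, feedback can make the data themselves insufficient. The unavoidable error is then proportional to the growth rate $H/T$, until exploration noise caps it.

These are worst-case statements, and the hidden family has Lebesgue measure zero. We have not optimized $\kappa_0$ or the dependence on $d$. Unknown input matrices, non-Gaussian noise and the optimal planar rate under unbounded gains are not treated.

## A Upper bounds

### A.1 Proof of Lemma 1

We have $\det V_{k+1}=(1+\ell_k)\det V_k$. Hence the first sum is at most $d\log(1+ne^{2H})\le4dH$.

Put $D=A-A_k$ and $r=D\phi_k+\varepsilon_k$. Projection does not increase the distance to $A$, so
$$\Phi_{k+1}\le\Phi_k+\|D\phi_k\|^2-2r^\top D\phi_k+\frac{\ell_k}{1+\ell_k}\|r\|^2.$$
Taking conditional expectations,
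$$\mathbb E[\Phi_{k+1}\mid\mathcal G_{k-1}]+\frac{\|D\phi_k\|^2+\ell_k}{1+\ell_k}\le\Phi_k+(d+1)\frac{\ell_k}{1+\ell_k}.$$
In particular, each $\Phi_k$ is integrable. Multiply by $\chi_k$, which is predictable and nonincreasing, take expectations and sum. Since $\chi_k\ne\chi_{k+1}$ for at most one $k$, the expectation in the lemma is at most $\vartheta^2+(d+1)(1+4dH)$. ∎

In the next two proofs, $I_k=\mathbf 1\{\max_{t\le2k-2}\|x_t\|\le e^H\}$. This indicator equals $1$ on $\mathcal E_H$ and is at most $\chi_k$ for both runs of (2).

### A.2 Proof of Proposition 1

Let $Z_k$ be the summand in (3), and let $\mathbb E_k$ denote conditioning on $\mathcal F_{2k-2}$ and $\eta_{2k-2}$. The quantities
$$D=A-A_k',\qquad p=(A-A_k)x_{2k-2},\qquad q=D(x_{2k-1}-w_{2k-1})$$
are then fixed, and $\|D\|_F\le2\vartheta$. With $w=w_{2k-1}$, we have $r_k=p+w$ and $r_k'=q+Dw+w_{2k}$.

Let $D_i$ be the $i$th row of $D$. The product formula for sines and the Gaussian characteristic function give
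$$(\mathbb E_kZ_k-A)_{ij}=e^{-\|D_i\|^2/2}\big(\cos q_i\cos p_j\sinh D_{ij}+\sin q_i\sin p_j\cosh D_{ij}\big)-D_{ij}.$$
The linear term cancels, so
$$\|\mathbb E_kZ_k-A\|_F\le C\big(\|D\|_F^2+1\wedge\|p\|^2+1\wedge\|q\|^2\big).$$

Put $m=\mathbb E_k[1\wedge\|q+Dw\|^2]$. Symmetry of $w$ gives $m\ge\frac12(1\wedge\|q\|^2)$. Also, for each $i$,
$$m\ge\mathbb E_k\sin^2(q_i+D_iw)\ge\tfrac12\big(1-e^{-2\|D_i\|^2}\big)\ge c\|D_i\|^2.$$
As $q+Dw=Dx_{2k-1}$, we obtain
$$\|\mathbb E_kZ_k-A\|_F\le C\,\mathbb E_k\big[1\wedge\|(A-A_k)x_{2k-2}\|^2+1\wedge\|(A-A_k')x_{2k-1}\|^2\big].$$
For $a,\ell\ge0$ we have $1\wedge a\le(a+\ell)/(1+\ell)$. Lemma 1, applied to both runs, therefore yields $\mathbb E\sum_kI_k\|\mathbb E_kZ_k-A\|_F\le CH$.

On $\mathcal E_H$,
$$n(\widehat A^{\rm res}-A)=\sum_kI_k(Z_k-\mathbb E_kZ_k)+\sum_kI_k(\mathbb E_kZ_k-A).$$
The first sum is a martingale with bounded increments, so its expected norm is at most $C\sqrt n$. Dividing by $n$ finishes the proof. ∎

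### A.3 Proof of Proposition 3

Take $H=hT$ and $Z_k=A_k'+\sigma^{-2}r_k'\eta_{2k-2}^\top$. Now let $\mathbb E_k$ denote conditioning on $\mathcal F_{2k-2}$ and $w_{2k-1}$. This fixes $D=A-A_k'$, $s=s_{2k-1}$, $I_k$ and $J_k$, while $\eta=\eta_{2k-2}$ and $w_{2k}$ remain independent. Since
$$Z_k-A=\sigma^{-2}(Ds+w_{2k})\eta^\top+D(\sigma^{-2}\eta\eta^\top-I),$$
we have $\mathbb E_kZ_k=A$ and $\mathbb E_k\|Z_k-A\|_F^2\le C\sigma^{-2}(1+\|Ds\|^2)$.

With conditional probability at least $1/2$, we have $\|\eta\|^2\le2d$. If also $J_k=1$, then $\ell_k'\le2L+4d$ and $\|Ds\|^2\le2\|Dx_{2k-1}\|^2+C$. Thus
$$J_k\|Ds\|^2\le C+C(1+L)\,\mathbb E_k\frac{\|Dx_{2k-1}\|^2}{1+\ell_k'}.$$
Orthogonality of martingale increments and Lemma 1 give
$$\mathbb E\Big\|\sum_kI_kJ_k(Z_k-A)\Big\|_F^2\le\frac{C(1+L)T}{\sigma^2}. \tag{6}$$

If $J_k=0$, then $\ell_k'>L/4$ or $\|\eta_{2k-2}\|^2>L/4$. On $\mathcal E_{hT}$ the first alternative occurs at most $4dhT/\log(1+L/4)$ times, by Lemma 1. Choose $L\ge32d$ so large that this is at most $n/4$.

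The second alternative occurs independently for each $k$ with probability at most $1/8$. By Chebyshev's inequality, it occurs more than $n/4$ times with probability at most $C/T$, and in that case the error is at most $2\vartheta$. On the rest of $\mathcal E_{hT}$ we have $\sum_kJ_k\ge n/2$, and (6) gives the claim. ∎

### A.4 Proof of Proposition 4

Let $d=2$ and define $f_t(x)=(a_t^\top x)\,g(b_t^\top x)/\|x_{t-1}\|$, so that $f_t(x_t)=\lambda_tg(\mu_t)$. Using
$$y_{t+1}-\lambda_ty_t=\mu_tAb_t+w_{t+1}-\lambda_tw_t,$$
we find
$$\Psi-A\Gamma=\sum_tw_ta_t^\top+\sum_tg(\mu_t)w_{t+1}b_t^\top+\sum_t\big(\nabla f_t(x_t)-f_t(x_t)w_t\big)b_t^\top.$$

Whether time $t$ is included is $\mathcal F_{t-1}$-measurable, so the first two sums are martingales. Given $\mathcal F_{t-1}$ and $\eta_{t-1}$, the state $x_t$ is a constant plus $w_t$. Gaussian integration by parts shows that the third sum is a martingale too. At included times, $|\lambda_t|\le\vartheta+\kappa+\|\eta_{t-1}+w_t\|$. All increments therefore have bounded second moments, and $\mathbb E\|\Psi-A\Gamma\|_F\le C\sqrt T$.

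Each summand of $\Gamma$ is positive semidefinite. It dominates $\tanh(1)I$ if $\|x_{t-1}\|\ge1$ and $|\mu_t|\ge1$. A Gaussian of variance at least one has modulus at least one with probability greater than $0.3$. So this event has probability at least $0.09$ given $\mathcal F_{t-2}$. Azuma's inequality along even $t$ gives $\Gamma\succeq cTI$ with probability at least $1-e^{-cT}$.

On that event the error is at most $\|\Psi-A\Gamma\|_F/(cT)$, and otherwise it is at most $2\vartheta$. For $d=1$, omit all terms involving $b_t$ or $\mu_t$. ∎

## B Lower bounds

### B.1 Proof of Lemma 2

**The likelihood ratio.** Since $U$ is symmetric and orthogonal,
$$\sum_{j=1}^{N-1}(z_{j+1}-z_{j-1})^\top Uz_j=z_N^\top Uz_{N-1}-z_1^\top Uz_0,\qquad\|Uz_j\|=\|z_j\|.$$
Up to a factor that depends on neither $\nu$ nor the sign, the likelihood is therefore
$$\exp\big(\pm\delta(z_N^\top Uz_{N-1}-z_1^\top Uz_0)\big).$$
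The second term changes the ratio of the two averages over $\nu$ by a factor of at most $e^{2\delta\|z_0\|\|z_1\|}$.

For the first term, the matrix $\frac\delta2(z_Nz_{N-1}^\top+z_{N-1}z_N^\top)$ has eigenvalues $\alpha,-\beta,0$, where
$$\alpha=\tfrac\delta2\|z_N\|\|z_{N-1}\|(1+\cos\theta),\qquad\beta=\tfrac\delta2\|z_N\|\|z_{N-1}\|(1-\cos\theta).$$
In its eigenbasis,
$$\delta z_N^\top Uz_{N-1}=\alpha+\beta-2(\alpha+\beta)\nu_1^2-2\beta\nu_3^2,$$
$$-\delta z_N^\top Uz_{N-1}=\alpha+\beta-2(\alpha+\beta)\nu_2^2-2\alpha\nu_3^2.$$
After subtracting $\alpha+\beta$, these lie between $-2(\alpha+\beta)(1-\nu_i^2)$ and $-2(\alpha\wedge\beta)(1-\nu_i^2)$, with $i=2$ and $i=1$ respectively.

The variable $1-|\nu_i|$ is uniform on $[0,1]$, and $1-|\nu_i|\le1-\nu_i^2\le2(1-|\nu_i|)$. With $\psi(r)=(1-e^{-r})/r$, both averages of $\exp(\pm\delta z_N^\top Uz_{N-1})$ thus lie between
$$e^{\alpha+\beta}\psi\big(4(\alpha+\beta)\big)\quad\text{and}\quad e^{\alpha+\beta}\psi\big(2(\alpha\wedge\beta)\big).$$
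As $r\psi(r)$ is increasing, their ratio is at least
$$\frac{\alpha\wedge\beta}{2(\alpha+\beta)}=\frac{1-|\cos\theta|}4\ge\frac{\sin^2\theta}8.$$

**The angle.** Fix $\nu$ and use an eigenbasis of $U$. The three coordinates of (5) are independent Gaussian processes with coefficients $\delta,\delta,-\delta$. The map $z_j\mapsto(-1)^jz_j$ exchanges the laws for $\delta$ and $-\delta$.

Hence $z_{N-1}$ and $z_N$ are positive multiples of standard Gaussian vectors $a$ and $b$, whose coordinate pairs are independent with correlations $r,r,-r$ for some $r$. It follows that $\mathbb E\|a\times b\|^2=6+2r^2\ge6$. By Cauchy–Schwarz and $\mathbb E\|a\|^8=945$,
$$36\le\big(\mathbb E[\|a\|^2\|b\|^2\sin^2\theta]\big)^2\le945\,\mathbb E\sin^4\theta\le945\,\mathbb E\sin^2\theta.\qquad∎$$

### B.2 Proof of Proposition 5

**The parametric term.** Take $v_t=0$, and compare $A=0$ with a matrix $A'$ of Frobenius norm $1/(2\sqrt T)$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_{A'})\le1/4$ and $\mathbb P_0(\mathcal E_H^c)\le2d/T$. By Pinsker's inequality, the two laws share mass at least $1/2$ on $\mathcal E_H$. Hence $\mathcal R\ge c/\sqrt T$.

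For the second bound, first let $d=3$ and put
$$\delta=c_0\min\Big\{1,\frac HT,\frac1{\sigma\sqrt T}\Big\},$$
where $c_0\le\min(1,\vartheta/\sqrt3)$ is chosen last. We may assume $\delta\ge T^{-1/2}$, since otherwise the parametric term suffices. Draw $A=\pm\delta U$ as in Theorem 1.

**The controller.** Let $M\ge1$ be an absolute constant, fixed below, and let $t_0$ be the least integer with $2^{t_0-1}\ge M\delta^{-1/2}$. Set
$$\tau^2=1+(1+\sigma^2)(4^{t_0}-4)/3,\qquad N=T-t_0+1.$$
Then $M\delta^{-1/2}\le\tau\le4M\delta^{-1/2}$. Also $N\ge2$, because $t_0=\mathcal O(\log T)$.

The controller draws $z_0\sim\mathcal N(0,\tau^2I)$ and plays $v_t=2x_t$ for $t<t_0$. At time $t=t_0+j-1$, $j\ge1$, it records $z_j=s_t$ and plays $v_t=z_{j-1}$. Its *clipped* version plays $0$ whenever this action would violate $\|v_t\|\le\kappa_0\|x_t\|$.

Let $\mathbb P_A$ be the law of $(z_0,s_1,\dots,s_T,\eta_0,\dots,\eta_{T-1})$ under the unclipped controller. These variables determine all observations.

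**A reference law.** Under $\mathbb P_A$ we have $s_{t+1}=Ax_t+v_t+w_{t+1}$. Define $\mathbb Q_A$ by replacing $Ax_t$ with $0$ for $t<t_0$, and with $As_t$ for $t\ge t_0$. Under $\mathbb Q_A$,
$$z_1\sim\mathcal N(0,\tau^2I),\qquad\sum_{t<t_0}\mathbb E\|x_t\|^2\le C\tau^2.$$
The chain rule gives
$$\mathrm{KL}(\mathbb Q_A\|\mathbb P_A)\le\frac{\delta^2}2\big(C\tau^2+3\sigma^2T\big)\le CM^2c_0. \tag{7}$$
Moreover, $(z_j)$ follows (5) under $\mathbb Q_A$, and the conditional law of the other variables given $(z_j)$ does not involve $A$. Lemma 2 therefore applies to the mixtures $\mathbb Q_\pm$ of these laws over $\nu$.

**Gain and growth.** Fix $A=\delta U$ and work under $\mathbb Q_A$. All constants in this step are absolute. Let $\rho>1$ solve $\rho-\rho^{-1}=\delta$. Then $\rho\le e^{\delta/2}$ and $\sum_{j\ge1}\rho^{-2j}\le1/\delta$. Solving (5) gives, for $j\ge0$,
$$U^{j-1}z_j=f_jz_1+f_{j-1}Uz_0+W_j,$$
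$$f_j=\frac{\rho^j-(-\rho)^{-j}}{\rho+\rho^{-1}},\qquad W_j=\sum_{i=2}^jf_{j-i+1}U^{i-1}\varepsilon_i.$$
One of $j$ and $j-1$ is odd, and $\delta\le1$. Hence $\rho^j/4\le(f_j^2+f_{j-1}^2)^{1/2}\le2\rho^j$.

Consider the martingales $Y_j^\pm=\sum_{i=2}^j(\pm\rho)^{-i}U^{i-1}\varepsilon_i$. We have
$$(\rho+\rho^{-1})W_j=\rho^{j+1}Y_j^+-(-\rho)^{-j-1}\sum_{i=2}^j\rho^{2i}(Y_i^--Y_{i-1}^-).$$
Summation by parts gives $\rho^{-j}\|W_j\|\le\sup_i\|Y_i^+\|+\sup_i\|Y_i^-\|$. By Doob's inequality, $\mathbb E\sup_i\|Y_i^\pm\|^2\le12/\delta$. Also $\mathbb E\sum_{j\ge1}\rho^{-2j}\|\eta_{t_0+j-2}\|^2\le3/\delta$.

Thus there are constants $c_1,C_1,C_2$ such that each of the following fails with probability at most $1/210$:

1. Both singular values of the Gaussian matrix $(z_1\ \ Uz_0)$ lie in $[c_1\tau,C_1\tau]$.
2. $\|W_j\|\le C_2\delta^{-1/2}\rho^j$ for all $j\le N$.
3. $\|\eta_{t_0+j-2}\|\le C_2\delta^{-1/2}\rho^j$ for all $1\le j\le N$.
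4. $\|x_t\|\le C_2\tau$ for all $t<t_0$.

These constants do not depend on $M$. Choose $M=\max(1,16C_2/c_1)$. When all four events hold, for $1\le j\le N$,
$$\tfrac18c_1\tau\rho^j\le\|x_{t_0+j-1}\|\le3C_1\tau\rho^j,\qquad\|z_{j-1}\|\le3C_1\tau\rho^j.$$
With $\kappa_0=24C_1/c_1$, no action needs clipping. Since $H\ge\delta T\ge\sqrt T$, we also have
$$\max_{t\le T}\|x_t\|\le CT^{1/4}e^{\delta T/2}\le e^H/2$$
for large $T$.

Let $G$ be the event that no action needs clipping, that $\max_t\|x_t\|\le e^H/2$, and that $\|z_0\|,\|z_1\|\le C_1\tau$. It depends only on the data, and we have shown $\mathbb Q_+(G^c)\le2/105$.

**Conclusion.** By Lemma 2 and $\delta\tau^2\le16M^2$,
$$\int_G\min(d\mathbb Q_+,d\mathbb Q_-)\ge\frac18e^{-32C_1^2M^2}\Big(\frac4{105}-\frac2{105}\Big)=:2p_0.$$
Let $\mathbb P_\pm$ be the mixtures of $\mathbb P_A$ over $\nu$. By (7), Pinsker's inequality and convexity, we can choose $c_0$ so small that $\mathbb P_\pm$ is within total variation distance $p_0/2$ of $\mathbb Q_\pm$. Then $\int_G\min(d\mathbb P_+,d\mathbb P_-)\ge p_0$.

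On $G$, the clipped and unclipped controllers induce the same measures. Every estimate is at distance at least $\delta$ from one of the two families, and $G\subseteq\mathcal E_H$. The clipped controller therefore gives $\mathcal R\ge p_0\delta/2$.

For $d>3$, pad $A$ and $v_t$ with zeros. The added coordinates are independent noise, whose norm stays below $e^H/2$ with probability at least $1/2$. Conditioning on them loses at most a factor of two. ∎

## C Least squares

*Proof of Proposition 2.* We use the decomposition of an explosive process into a random trend and a sum over future noise, as in Nielsen (2008) and Phillips and Magdalinos (2013).

Let $\gamma=\sqrt{H/T}$ and $\rho=\sqrt{1+\gamma^2}$. Play $v_0=0$ and $v_t=\rho v_{t-1}+\gamma y_t$. Since $A=0$, we have $y_t=w_t$, and for $t\ge1$,
$$x_t=\rho^{t-1}Z+\xi_t,\qquad Z=\gamma\sum_{i\ge1}\rho^{-i}w_i,\qquad\xi_t=w_t+\eta_{t-1}-\gamma\sum_{j\ge1}\rho^{-j}w_{t-1+j}.$$
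Here $Z\sim\mathcal N(0,I)$ and $\mathbb E\|\xi_t\|^2\le C$. As $\rho^T\le e^{H/2}$ and $H\ge\log T$, the event $\mathcal E_H$ has probability tending to one.

Sums below run over $1\le t<T$. The matrix $\sum w_{t+1}\xi_t^\top$ has mean $-(T-1)\gamma\rho^{-2}I$. Each entry is a quadratic form in independent standard Gaussians whose squared coefficients sum to $\mathcal O(T)$, so its variance is $\mathcal O(T)$. With $S^2=\sum\rho^{2t-2}$, summing the geometric series gives $\sum\rho^{t-1}\le3S/\gamma$.

Write $\widehat A=\widehat A^{\rm LS}$. By Markov's inequality and the unprojected case of Lemma 1, with probability at least $1/2$ the event $\mathcal E_H$ holds together with
$$\Big\|\sum w_{t+1}\xi_t^\top+(T-1)\gamma\rho^{-2}I\Big\|\le C\sqrt T,\qquad\sum\|\xi_t\|^2\le CT,$$
$$\Big\|\sum\rho^{t-1}\xi_t\Big\|\le\frac{CS}\gamma,\qquad\sum\|\widehat Ax_t\|^2\le CH.$$
The triangle inequality then gives $S\|\widehat AZ\|\le C(\sqrt H+\sqrt T\|\widehat A\|)$.

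Since $d\ge2$, there is a unit vector $b\perp Z$. Applying the normal equations to $b$ yields
$$\sum w_{t+1}\xi_t^\top b=\widehat Ab+\widehat AZ\sum\rho^{t-1}\xi_t^\top b+\widehat A\sum\xi_t\xi_t^\top b.$$
Taking norms,
$$\frac{\gamma T}4-C\sqrt T\le CT\|\widehat A\|+\frac C\gamma\big(\sqrt H+\sqrt T\|\widehat A\|\big)\le C\sqrt T+CT\|\widehat A\|.$$
Finally, $\gamma T\ge\sqrt{T\log T}$, so $\|\widehat A\|\ge c\gamma$ for $T\ge T_0$. ∎
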